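\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Detection of Bounded-Degree Interactions from Cases Alone under an Unknown Smooth Monotone Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether two risk factors interact can depend on the link that converts a risk score into a probability, and this link is seldom known. This paper considers a binary outcome whose probability is an unknown increasing function of a degree-$r$ polynomial in $d$ binary covariates. The interaction graph has bounded degree and may contain cycles. The effects are bounded, every interaction has a minimum strength, and the slope of the link varies by a bounded factor over bounded distances. The covariates follow a known, possibly dependent distribution whose conditional probabilities are bounded away from zero. Only cases, that is, samples with a positive outcome, are observed.

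An algorithm is given that uses $n=O(\theta^{-2}\log d)$ cases and $O(nd^r)$ time, where $\theta$ is the mean slope of the link divided by the prevalence. With high probability it reports no false edge and misses only a bounded number of the weakest edges, however large the graph is. Recovery is exact when enough edges have nearly the minimum strength, and an example shows that it cannot always be exact. For the logistic link with uniform covariates, $s$ relevant covariates and any prevalence $K\le 1/2$, the algorithm needs $O((1+s/\log(1/K))\log d)$ cases. This order is optimal once $s$ exceeds a constant.
\end{abstract}

\section{Introduction}
Let $\mathsf{x}=(\mathsf{x}_i:i\in V)$, $V:=\{1,\ldots,d\}$, be a vector of $\pm1$ covariates with distribution $\nu$, and let $\mathsf{y}$ be a binary outcome with
\begin{align}
\Pr(\mathsf{y}=+1\mid \mathsf{x}=x)=g(f(x)),\qquad f(x)=\sum_{J\subseteq V,\ |J|\le r}\beta_J\prod_{i\in J}x_i .\label{eq:model}
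\end{align}
We call $f$ the \emph{score} and the increasing function $g$ the \emph{link}. Logistic regression is the choice $g(u)=\sigma(u):=e^u/(1+e^u)$. Two covariates \emph{interact} if they occur together in a term with $\beta_J\neq0$, and the interacting pairs form a graph $G=(V,I)$. A sample with $\mathsf{y}=+1$ is a \emph{case}. The \emph{prevalence} and the distribution of the covariates among cases are
\begin{align}
K:=\E_\nu[g(f(\mathsf{x}))],\qquad P(x):=\nu(x)g(f(x))/K .
\end{align}
We want to recover $G$ from independent samples of $P$, given $\nu$ but neither $g$ nor $K$.

The problem comes from the genetics of complex diseases. Xu, Qian, Liu and Cui \cite{xu} studied \eqref{eq:model} with uniform covariates, pairwise terms, no intercept and the logistic link. They showed that an acyclic $G$ can be read off a maximum-weight spanning tree of ``influences'' estimated from $O(d\log d)$ samples, and they left graphs with cycles open. Two further obstacles separate their model from its application. First, statistical interaction depends on the scale of measurement, since a change of link can create or remove it. This is a long-standing objection to giving $G$ a biological meaning \cite{cordell}. Second, most diseases are uncommon, so cases are recruited deliberately and are the scarce resource. One would like to know how much of $G$ is independent of the link, and how many cases it takes to find that part.

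Earlier work addresses parts of these questions. The case-only design \cite{piegorsch} assumes independent covariates and a rare disease, so that the link is nearly exponential. For the exponential link and uniform $\nu$, the distribution $P$ is a Markov random field on $G$. A bounded-degree $G$ can then be learned from $O(\log d)$ samples in $\tilde O(d^r)$ time \cite{bresler,km,hkm}. Such guarantees extend to distributions whose single-variable conditionals are close to those of the field \cite{jlmv}. For other links, the conditional law of one covariate under $P$ generally depends on all the relevant covariates. Humplik and Tka\v{c}ik \cite{ht} proposed such distributions as semiparametric models of neural activity and fitted them without a recovery guarantee. Sparse binary regression with an unknown link is well understood for Gaussian designs \cite{pv}, but that analysis does not cover products of binary covariates. Shanmugam \emph{et al.} \cite{skds} find the relevant covariates of a quadratic model with generic coefficients; their sample bound is exponential in the number of these covariates. In genetics, rank orders have been used to infer interactions without specifying a scale \cite{crona,carlson}, and conditions are known under which a trait is additive on some scale \cite{st}. We know of no earlier result that recovers a large interaction graph with cycles under an unknown link, or that determines the number of cases needed as a function of the prevalence.

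Our starting point is that the identification proofs in \cite{xu} use only the monotonicity and symmetry of $\sigma$. They flip a set of covariates and ask in which direction the risk moves. We show that comparisons of this kind determine almost all of any bounded-degree graph. Suppose that $G$ has maximum degree at most $\Delta$, that one flip changes the score by at most $\mu$, and that every interaction has strength at least $\lambda$ (see Section~\ref{sec:id}). Put
\begin{align}
M:=\lceil 9\Delta^3\mu/\lambda\rceil,\qquad \theta:=\E_\nu[g'(f(\mathsf{x}))]/K .\label{eq:Mtheta}
\end{align}
We prove the following.
\begin{itemize}
\item If the link and $\nu$ satisfy the regularity conditions (A2) and (A3) below, then $n=O(\theta^{-2}\log d)$ cases and $O(nd^r)$ time suffice to find a subgraph of $G$ that misses fewer than $M$ edges (Theorem~\ref{thm:main}). No decay of correlations is assumed, and the effects need not be small or generic. Recovery is exact if $M$ edges have nearly the minimum strength.
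\item Among scores obeying the bounds $\Delta,\mu,\lambda$, an arbitrary increasing change of scale removes fewer than $M$ edges and creates fewer than $M$ edges (Theorem~\ref{thm:scale}). It can create one, so some exception is unavoidable.
\item For the logistic link with uniform covariates and $K\le1/2$, the optimal number of cases is of order $(1+s/\log(1/K))\log d$, provided that the number $s$ of relevant covariates exceeds a constant (Theorem~\ref{thm:opt}). The rate $d\log d$ of \cite{xu} and the rate $\log d$ of \cite{bresler} are the two ends of this formula.
\end{itemize}
Unlike \cite{xu}, we require bounded degrees. As in \cite{bresler}, the constants hidden in our sample and time bounds are doubly exponential in $\Delta$.

The algorithm has two stages. The first rests on the fact that an increasing link preserves equality. Among sufficiently many covariates, some have nearly the same influence. If their influences still agree after any small further conditioning, then we have already conditioned on their neighbors. A martingale argument bounds the amount of conditioning needed. It adapts the potential argument of Bresler \cite{bresler}, although here neither the potential nor the underlying measure is observed. The second stage offsets the effect of one covariate by flipping others elsewhere in the graph, until an interaction appears as a change of sign. Measuring one factor against others in this way is an idea from conjoint measurement \cite{lt}.

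Section~\ref{sec:id} shows how the graph is identified from low-order statistics of the cases, and Section~\ref{sec:det} gives the algorithm and its sample complexity. Section~\ref{sec:opt} treats the dependence on the prevalence. Section~\ref{sec:ext} allows $\nu$ to be estimated, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\emph{Notation}. For $X\subseteq V$, the vector $x^X$ is $x$ with the coordinates in $X$ flipped, and $C^X:=\{x^X:x\in C\}$. We write $i$ for $\{i\}$ and put $\chi_J(x):=\prod_{i\in J}x_i$. A \emph{subcube} is a subset of $\{\pm1\}^d$ obtained by fixing some coordinates. For a graph $H$, the set of neighbors of $i$ is $N_H(i)$, and $N_H[X]$ consists of $X$ and all its neighbors. Logarithms are natural, and $d\ge2$.

\section{Identification of Interactions from Low-Order Statistics of the Cases}\label{sec:id}
Let $\ell_i(x):=f(x^i)-f(x)$. This function depends only on the coordinates in $N_G[i]$, and it has degree at most $r-1$ once $x_i$ is fixed. The \emph{strength} of a pair of distinct vertices is
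\begin{align*}
\tau_{\{i,j\}}:=\max_x|\ell_i(x^j)-\ell_i(x)| .
\end{align*}
It is symmetric in $i$ and $j$, and it is positive exactly when $\{i,j\}\in I$. For $r=2$ it equals $4|\beta_{\{i,j\}}|$. We make three assumptions.
\begin{itemize}
\item[(A1)] The score has degree at most $r$, the graph $G$ has maximum degree at most $\Delta$, $|\ell_i(x)|\le\mu$ for all $i$ and $x$, and $\tau_e\ge\lambda$ for all $e\in I$.
\item[(A2)] The link $g:[\min f,\max f]\to(0,1]$ is continuously differentiable, and $0<g'(u)\le\kappa g'(v)$ whenever $|u-v|\le\mu$.
\item[(A3)] Under $\nu$, each covariate takes each value with probability at least $\delta$ given all the others. The ratios $\nu(x^i)/\nu(x)$ are known, and evaluating one counts as one step.
\end{itemize}
The parameters $r\ge2$, $\Delta\ge1$, $0<\lambda\le2\mu$, $\kappa\ge1$ and $\delta>0$ are known, and a \emph{constant} is a number that depends on them alone. The condition $\lambda\le2\mu$ is no restriction, since no strength exceeds $2\mu$. The intercept is arbitrary, and individual effects may be arbitrarily small.

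Assumption (A2) holds with $\kappa=e^\mu$ for the logistic and exponential links. It also holds with this $\kappa$ for $g(u)=\E[\sigma(u+\mathsf{z})]$, where $\mathsf{z}$ is any unobserved risk factor independent of $\mathsf{x}$. It is preserved by random misdiagnosis, which replaces $g$ by an increasing affine function of $g$. It excludes a hard threshold.

We use the following constants, whose exact values matter only in the appendices:
\begin{equation}\label{eq:const}
\begin{gathered}
\alpha:=\frac{\delta}{\kappa},\qquad \gamma:=\frac{\lambda}{2\kappa}\Big(\frac{\alpha^3}{2}\Big)^{\Delta},\qquad b:=\Big\lceil\frac{12\kappa\mu}{\gamma}\Big\rceil,\qquad p:=\Delta b^3,\qquad T:=pb^2,\\
k:=\lceil4\mu/\lambda\rceil,\qquad L:=k(\Delta^2+1)+\Delta+1,\qquad h:=p(k+1)+Tp^2r,\\
\Gamma:=(\kappa\alpha^{-p})^{k+1},\qquad \zeta:=\frac{\alpha\lambda}{8\Gamma^2},\qquad \omega:=\frac{\zeta}{8k\Gamma^2\mu},\qquad \xi:=\frac{\omega\lambda}{8\Gamma^2}.
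\end{gathered}
\end{equation}
Note that $k\ge2$, $\omega\le1$ and $\xi\le\zeta/2$.

For $X,J\subseteq V$ and a subcube $C$, define the \emph{influence}
\begin{align}
w(X,C,J):=\frac1K\sum_{x\in C}\nu(x)\big[g(f(x^X))-g(f(x))\big]\chi_J(x),\label{eq:w}
\end{align}
and write $w(X,C):=w(X,C,\emptyset)$. Although \eqref{eq:w} involves $g$ and $K$, it is an average over cases of a known function.

\begin{prop}[Influence]\label{prop:inf}
With $\phi:=\one_C\chi_J$,
\begin{align}
w(X,C,J)=\E_P\Big[\frac{\nu(\mathsf{x}^X)}{\nu(\mathsf{x})}\phi(\mathsf{x}^X)-\phi(\mathsf{x})\Big].\label{eq:wP}
\end{align}
\end{prop}
\begin{IEEEproof}
Substitute $x\to x^X$ in the first term of \eqref{eq:w}.
\end{IEEEproof}

We call estimates $\hat w$ \emph{$\eta$-accurate} if $|\hat w(X,C,J)-w(X,C,J)|\le\eta$ whenever $|X|\le h$, $|J|\le h$ and $C$ fixes at most $h$ coordinates. In Propositions~\ref{prop:screen}--\ref{prop:counter} we assume (A1)--(A3) and that we are given $\eta$ and $\eta$-accurate estimates, where
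\begin{align}
\eta\le c_0\theta,\qquad c_0:=\min\{2^{-h}\gamma/10,\ \xi\}.\label{eq:acc}
\end{align}
None of the constructions below uses the value of $\theta$.

The first task is to find a bounded-degree graph that contains $G$. Given a vertex $j$ and a set $A\subseteq V\setminus\{j\}$ of $p$ vertices, the procedure $\mathrm{Screen}(j,A)$ works as follows.
\begin{enumerate}
\item Let $\mathcal P_0$ be the partition of $\{\pm1\}^d$ into the $2^p$ subcubes that fix $A$.
\item For $t=0,\ldots,T-1$, each $C\in\mathcal P_t$ and all distinct $i,l\in A$, compute
\begin{align}
\hat\rho_{il}(C):=\max_{|J|\le r-1}|\hat w(i,C,J)-\hat w(l,C,J)|\label{eq:rho}
\end{align}
and a maximizer $J_{il}(C)$. Form $\mathcal P_{t+1}$ by splitting each $C$ according to the coordinates in $\bigcup_{i,l}J_{il}(C)\setminus\{j\}$.
\item Let $u_i(C)$ be the $\Delta$-th smallest of the numbers $\hat\rho_{il}(C)$, $l\in A\setminus\{i\}$, and put $U_i(t):=\sum_{C\in\mathcal P_t}u_i(C)$. Choose $(i,t)$ with $i\in A$ and $t<T$ to minimize $U_i(t)$. Return $i$ and the set $S$ of all coordinates that are fixed in some member of $\mathcal P_T$.
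\end{enumerate}
Every subcube constructed here fixes at most $h$ coordinates and leaves $j$ free. Hence each partition has at most $2^h$ members, $|S|\le h2^h$, and $j\notin S$.

\begin{prop}[Screening]\label{prop:screen}
The output $(i,S)$ of $\mathrm{Screen}(j,A)$ satisfies $N_G(i)\subseteq S$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{pf:screen}.
\end{IEEEproof}

Now let $H$ start as the complete graph on $V$. While some vertex $j$ has at least $p$ neighbors in $H$, let $A$ consist of $p$ of them, compute $(i,S)=\mathrm{Screen}(j,A)$, and delete all edges from $i$ to $V\setminus S$. Each call deletes the edge $\{i,j\}$, and by Proposition~\ref{prop:screen} it deletes no edge of $G$. The final graph $H$ therefore contains $G$ and has maximum degree less than $p$.

It remains to decide which edges of $H$ belong to $G$. Let $1\le|X|\le k+1$. A \emph{context} of $X$ is a subcube $C$ that fixes exactly the coordinates in $N_H[X]$. The difference $f(x^X)-f(x)$ is constant on $C$, and we call it the \emph{gain} $\ell(X,C)$. Observe that $\ell(X,C^X)=-\ell(X,C)$. For $j\in N_H[X]\setminus X$, we call $X$ a \emph{witness} for $j$ if some context $C$ of $X$ satisfies
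\begin{align}
\hat w(X,C)-\eta>\alpha^{-1}\max\{\hat w(X,C^j)+\eta,\,0\}.\label{eq:test}
\end{align}
Roughly speaking, flipping $X$ raises the risk for one value of $x_j$ and fails to raise it for the other.

\begin{prop}[Witnesses]\label{prop:wit}
Let $1\le|X|\le k+1$.
\begin{enumerate}
\item For every context $C$ of $X$ we have $w(X,C)=a(X,C)\ell(X,C)$, where $\theta/\Gamma\le a(X,C)\le\Gamma\theta$.
\item If $X$ is a witness for $j$, then $X$ contains a neighbor of $j$ in $G$.
\item Let $j\in N_H[X]\setminus X$. Suppose that for some context $C$ the gains $z:=\ell(X,C)$ and $z':=\ell(X,C^j)$ satisfy $z\le\zeta$, $z'\ge-\zeta$ and $z'-z\ge\lambda$. Then $X$ is a witness for $j$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{pf:wit}.
\end{IEEEproof}

To detect an edge $\{i,j\}$, we therefore look for $k$ further vertices whose flips offset the flip of $i$. Trying all choices would take about $d^k$ steps. We avoid this by collecting a bounded set of vertices that represents all available gains.

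A \emph{move} at $i$ is a context of $\{i\}$. Let $C$ and $C'$ be moves at $i$ and $l$ with $N_H[i]\cap N_H[l]=\emptyset$. Then $C^i\cap C'$ is a context of $\{i,l\}$ with gain $\ell(l,C')-\ell(i,C)$. We say that $C$ is \emph{tied} with $C'$ if
\begin{align*}
|\hat w(\{i,l\},C^i\cap C')|\le\omega\hat w_{\max},
\end{align*}
where $\hat w_{\max}$ is the largest value of $|\hat w(v,C'')|$ over all vertices $v$ and moves $C''$ at $v$. Start with $B=\emptyset$ and visit the vertices in turn. Add $i$ to $B$ if some move at $i$ is tied with moves at fewer than $L$ vertices of the current $B$. Stop early if $|B|$ exceeds the constant $(L+p^2)\lceil2\mu/\xi\rceil$. We call the final $B$ the \emph{reference set}.

\begin{prop}[Reference set]\label{prop:ref}
Suppose $I\ne\emptyset$. For every move at a vertex outside $B$, there are moves at $L$ distinct vertices of $B$ whose gains are within $\zeta/(2k)$ of its gain.
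\end{prop}
\begin{IEEEproof}
See Appendix~\ref{pf:ref}.
\end{IEEEproof}

Call $e\in I$ \emph{resolvable} if at least $M$ edges of $G$ have strength at most $\tau_e+\zeta$. Fewer than $M$ edges are unresolvable, as one sees by applying the definition to the strongest of them. For a resolvable edge, the weaker edges allow the offset to be adjusted in sufficiently small steps.

\begin{prop}[Offsetting]\label{prop:counter}
Let $\{i,j\}$ be resolvable, and let $F\subseteq V\setminus\{i\}$ with $|F|\le\Delta$. Then there is a witness $X$ for $j$ with $i\in X\subseteq B\cup\{i\}$ and $X\cap F=\emptyset$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{pf:counter}.
\end{IEEEproof}

Let $\hat I$ be the set of edges $\{i,j\}$ of $H$, $i<j$, with the following property:
\begin{equation}\label{eq:rule}
\begin{gathered}
\text{for every $F\subseteq B\setminus\{i\}$ with $|F|\le\Delta$, there is a witness $X$ for $j$}\\
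\text{such that $i\in X\subseteq B\cup\{i\}$ and $X\cap F=\emptyset$.}
\end{gathered}
\end{equation}

\begin{thm}[Identification]\label{thm:id}
Assume (A1)--(A3), and let the estimates be $\eta$-accurate with $\eta\le c_0\theta$. Then $\hat I\subseteq I$, and $\hat I$ contains every resolvable edge.
\end{thm}
\begin{IEEEproof}
Suppose $\{i,j\}\notin I$, and take $F=N_G(j)\cap B$. By Proposition~\ref{prop:wit}, every witness $X\subseteq B\cup\{i\}$ for $j$ contains a neighbor of $j$. This neighbor is not $i$, so it lies in $F$, and \eqref{eq:rule} fails. A resolvable edge belongs to $H$ by Proposition~\ref{prop:screen} and satisfies \eqref{eq:rule} by Proposition~\ref{prop:counter}.
\end{IEEEproof}

Since $M$ does not depend on $\kappa$, Theorem~\ref{thm:id} has a consequence that requires no regularity of the link.

\begin{thm}[Change of scale]\label{thm:scale}
Let $f$ and $\tilde f$ both satisfy (A1), with edge sets $I$ and $\tilde I$. If $\tilde f=\psi(f)$ for a strictly increasing function $\psi$, then $|I\setminus\tilde I|<M$ and $|\tilde I\setminus I|<M$.
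\end{thm}
\begin{IEEEproof}
The range of $f$ is finite, so we may take $\psi$ to be continuously differentiable with $\psi'>0$. Let $\nu$ be uniform. The models $(f,\sigma\circ\psi)$ and $(\tilde f,\sigma)$ satisfy (A2) for a common finite $\kappa$, and they have the same influences. With $\hat w=w$, $\eta=0$ and the same arbitrary choices, they produce the same $\hat I$. By Theorem~\ref{thm:id}, this set lies in $I\cap\tilde I$ and misses fewer than $M$ edges of each graph.
\end{IEEEproof}

The exceptional edges cannot be dispensed with. Let $m$ be even, and put
\begin{align*}
f(x)=x_1+x_2+2\sum_{t=1}^m x_{2t+1}x_{2t+2},\qquad \psi(u)=u-\tfrac14\cos(\pi u/2).
\end{align*}
We have $f(x)\equiv x_1+x_2\pmod 4$, so $\cos(\pi f(x)/2)=-x_1x_2$ and $\tilde f:=\psi(f)=f+\frac14x_1x_2$. Also $\frac12\le\psi'\le\frac32$. Thus $(f,\sigma\circ\psi)$ and $(\tilde f,\sigma)$ satisfy (A1) and (A2) with $r=2$, $\Delta=\lambda=1$, $\mu=4$ and $\kappa=3e^6$, for every even $m$. They give the same joint law of $(\mathsf{x},\mathsf{y})$, and only the second has the edge $\{1,2\}$. A method that avoids false edges in the first model must miss this edge in the second, even with unlimited cases and controls.

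\section{Detection of Interactions from Finitely Many Cases}\label{sec:det}
Given $n$ independent cases, let $\hat w(X,C,J)$ be the sample mean of the quantity in brackets in \eqref{eq:wP}.

\begin{prop}\label{prop:hoeff}
With probability at least $1-\epsilon$, these estimates are $\eta$-accurate for
\begin{align}
\eta:=\delta^{-h}\sqrt{\frac8n\log\frac{2(3d)^{3h}}{\epsilon}}.\label{eq:eta}
\end{align}
\end{prop}
\begin{IEEEproof}
By (A3), $\nu(x^X)/\nu(x)\le\delta^{-|X|}$, so each summand has absolute value at most $2\delta^{-h}$. Hoeffding's inequality \cite{hoeffding} bounds the probability that a given estimate errs by more than $\eta$ by $2\exp(-n\eta^2\delta^{2h}/8)$. There are at most $(d+1)^{2h}(2d+1)^h\le(3d)^{3h}$ triples $(X,C,J)$, and a union bound gives the claim.
\end{IEEEproof}

This event covers all triples at once, so the same sample can serve for every adaptive choice in the following algorithm.

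\begin{center}
\begin{tabular}{l}
\hline\hline
\textbf{Algorithm 1}\\
\hline
\textbf{Input:} $n$ cases, the ratios of $\nu$, and $(r,\Delta,\lambda,\mu,\kappa,\delta,\epsilon)$.\\
\textbf{Output:} $\hat G=(V,\hat I)$.\\
1 \ Compute the constants \eqref{eq:const} and $\eta$ from \eqref{eq:eta}. Estimate influences as they are needed.\\
2 \ Starting from the complete graph, apply Screen until $H$ has maximum degree less than $p$.\\
3 \ Construct the reference set $B$.\\
4 \ Return the edges of $H$ that satisfy \eqref{eq:rule}.\\
\hline\hline
\end{tabular}
\end{center}

We can now state the main result of the paper.

\begin{thm}\label{thm:main}
Assume (A1)--(A3), and let $M$ and $\theta$ be as in \eqref{eq:Mtheta}. Algorithm~1 runs in time $O(nd^r)$. There is a constant $c_1$ such that, if $0<\epsilon<1$ and
\begin{align}
n\ge\frac{c_1}{\theta^2}\log\frac d\epsilon,\label{eq:n}
\end{align}
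then with probability at least $1-\epsilon$ the output satisfies $\hat I\subseteq I$ and contains every resolvable edge. In particular, $|I\setminus\hat I|<M$, and $\hat I=I$ if at least $M$ edges have strength within $\zeta$ of $\min_{e\in I}\tau_e$.
\end{thm}
\begin{IEEEproof}
For a large enough $c_1$, \eqref{eq:eta} and \eqref{eq:n} give $\eta\le c_0\theta$. The claims about $\hat I$ then follow from Proposition~\ref{prop:hoeff} and Theorem~\ref{thm:id}.

Each estimate takes $O(n)$ time, and each call to Screen uses $O(d^{r-1})$ estimates. After Screen first returns a vertex $i$, the degree of $i$ in $H$ is at most $h2^h$. Each later call that returns $i$ lowers this degree. Hence there are $O(d)$ calls, and Step 2 takes $O(nd^r)$ time. Steps 3 and 4 use $O(d)$ estimates, because $|B|$ and the degrees of $H$ are bounded by constants.
\end{IEEEproof}

For pairwise models, the condition for exact recovery holds whenever all interaction coefficients have the same magnitude and $|I|\ge M$. Suppose instead that the magnitudes are drawn independently from a fixed distribution with compact support in $(0,\infty)$, as in the simulations of \cite{xu}. Each magnitude then has a fixed positive chance of lying within $\zeta/4$ of the bottom of the support. The condition therefore holds with probability tending to one as $|I|\to\infty$.

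Multiplying $g$ by a positive number changes neither $P$ nor $\theta$. With uniform $\nu$, Theorem~\ref{thm:main} is thus also a structure-learning guarantee for the semiparametric models $P\propto g(f)$ of \cite{ht}, under (A1) and (A2). Markov random fields are the case of an exponential $g$, for which $\theta=1$.

\section{Optimal Sample Complexity as a Function of the Prevalence}\label{sec:opt}
To make \eqref{eq:n} explicit we need lower bounds on $\theta$. These follow from isoperimetric inequalities.

\begin{prop}[Mean slope]\label{prop:theta}
Assume (A1) and (A2), and suppose that $f$ depends on at most $s\ge1$ covariates. There is a constant $c>0$ such that the following hold.
\begin{enumerate}
\item If $\nu$ is uniform, then $\theta\ge c\|P-\nu\|_1/\sqrt s$.
\item If $\nu$ is uniform, $g=\sigma$ and $K\le1/2$, then $\theta\ge c\min\{1,\sqrt{\log(1/K)/s}\}$.
\item Suppose that $g=\sigma$, $K\le1/2$, and $\mathrm{Var}_\nu(\phi)\le\Lambda\sum_i\E_\nu[(\phi(\mathsf{x}^i)-\phi(\mathsf{x}))^2]$ for some $\Lambda\ge1$ and all functions $\phi$. Then $\theta\ge c/(\Lambda s)$.
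\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{pf:theta}.
\end{IEEEproof}

By the first part, with uniform covariates, $O(s\log d)$ cases suffice for every link satisfying (A2) whenever $\|P-\nu\|_1$ is bounded away from zero. The third part gives a polynomial bound for the logistic link with weakly dependent covariates. The second part is sharp, as the next proposition shows. A \emph{control} is a sample of $\mathsf{x}$ given $\mathsf{y}=-1$.

\begin{prop}[Converse]\label{prop:lower}
Let $\nu$ be uniform, $g=\sigma$, $\log d\ge16$, $1\le m\le d/2$ and $0<K\le1/2$. Consider the scores $f=\beta_\emptyset+\frac\lambda4\sum_{\{i,j\}\in I}x_ix_j$, where $I$ is a matching with $m$ edges and $\beta_\emptyset$ is chosen to give prevalence $K$. Suppose that an estimator uses fixed numbers of independent cases and controls, $n$ in total. Suppose also that, for every such $I$, it returns with probability at least $1/2$ a subset of $I$ of size at least $3m/4$. Then
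\begin{align*}
n\ge\frac18\max\Big\{1,\frac{m}{\log(1/K)}\Big\}\log d .
\end{align*}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{pf:lower}.
\end{IEEEproof}

Consider all logistic models with uniform covariates that satisfy (A1), depend on at most $s$ covariates and have prevalence $K$. Say that an estimator succeeds if it returns a subset of $I$ that misses fewer than $M$ edges. Let $n^*(d,s,K)$ be the least number of cases with which some estimator succeeds with probability at least $1/2$ on every such model.

\begin{thm}\label{thm:opt}
Fix $r,\Delta,\lambda,\mu$. There is a constant $s_0$ such that, uniformly over $s_0\le s\le d$ and $0<K\le1/2$,
\begin{align*}
n^*(d,s,K)=\Theta\Big(\Big(1+\frac{s}{\log(1/K)}\Big)\log d\Big).
\end{align*}
Algorithm~1 attains this order. The lower bound also holds for the total size of any fixed mixture of cases and controls.
\end{thm}
\begin{IEEEproof}
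The upper bound follows from Theorem~\ref{thm:main}, with $\kappa=e^\mu$ and $\delta=1/2$, and the second part of Proposition~\ref{prop:theta}. For the lower bound, take $s_0=\max\{8M,e^{16}\}$ and $m=\lfloor s/2\rfloor$, so that $M\le m/4$. The models in Proposition~\ref{prop:lower} satisfy (A1), since their strengths equal $\lambda$ and $|\ell_i|\le\lambda/2\le\mu$.
\end{IEEEproof}

The estimators in the lower bound may know the link and the prevalence, and may use unlimited computation. None of this improves the worst-case order. Compared with $K=1/2$, a prevalence $K$ reduces the number of cases by a factor of order $\log(1/K)$, until the rate $\log d$ is reached at $K=e^{-\Theta(s)}$.

\section{Extension to an Estimated Covariate Distribution}\label{sec:ext}
Algorithm~1 uses $\nu$ only through the ratios in \eqref{eq:wP}, and these can be estimated from an unlabeled reference panel. Suppose that $\nu$ is unknown, satisfies the lower bound in (A3), and is Markov with respect to a known graph of maximum degree $D$. A Markov chain along a chromosome is an example. Suppose also that $n$ independent samples of $\nu$ are available. In this section constants may depend on $D$.

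By the Markov property, $\nu(x^i)/\nu(x)$ is a ratio of two marginal probabilities on the closed neighborhood of $i$ in the known graph. There are at most $2^{D+1}d$ such probabilities, and each is at least $\delta^{D+1}$. Estimate them by sample frequencies clipped to $[\delta^{D+1},1]$. By Hoeffding's inequality, with probability at least $1-\epsilon/2$ all errors are $O(\sqrt{\log(d/\epsilon)/n})$.

For $|X|\le h$, the ratio $\nu(x^X)/\nu(x)$ is a product of at most $h$ single-flip ratios. It is thus a function of the marginals with a bounded Lipschitz constant on the clipped range. Using the estimated ratios therefore changes every $\hat w$ by $O(\sqrt{\log(d/\epsilon)/n})$. Apply Proposition~\ref{prop:hoeff} with $\epsilon/2$ and add this amount to $\eta$. Theorem~\ref{thm:main} then holds as stated, with a larger $c_1$.

\section{Concluding Remarks}\label{sec:con}
A single interaction can be an artifact of the link. For scores with bounded degree and bounded, non-vanishing interaction strengths, only a bounded number of interactions can be such artifacts. Under (A2) and (A3), all but a bounded number of the edges can be found efficiently from cases alone. For logistic models with uniform covariates, sufficiently many relevant covariates and $K\le1/2$, this takes the optimal order of samples.

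The constants in the sample and time bounds are far too large for Algorithm~1 to be used as it stands, and it would be valuable to reduce them to the single exponential known for Markov random fields \cite{km}. We have recovered the graph only, and not the coefficients. We have not treated unbounded degrees or hard thresholds, and we do not claim that the dependence of $M$ on $\Delta$ and $\mu/\lambda$ is sharp.

\appendices

\section{Proofs of the Propositions}
The analysis uses the probability distribution
\begin{align*}
Q(x):=\frac{\nu(x)g'(f(x))}{K\theta},
\end{align*}
which the algorithm never needs to know. The three lemmas below are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:Q}
If a subcube $C'$ is obtained from a subcube $C$ by fixing at most $q$ further coordinates, then $Q(C')\ge\alpha^qQ(C)$.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:screen}}\label{pf:screen}
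Define
\begin{align*}
Z_i(x):=\frac{g(f(x^i))-g(f(x))}{g'(f(x))}.
\end{align*}
The mean value theorem and (A2) give $|Z_i|\le\kappa\mu$, and \eqref{eq:w} becomes
\begin{align}
w(i,C,J)=\theta\,\E_Q[Z_i\one_C\chi_J].\label{eq:wZ}
\end{align}
Let $\rho_{il}(C)$ be \eqref{eq:rho} with $w$ in place of $\hat w$, so that $|\hat\rho_{il}(C)-\rho_{il}(C)|\le2\eta$.

\begin{lemma}\label{lem:sep}
If the subcube $C$ fixes the coordinates $i$ and $l$, then
\begin{align*}
\rho_{il}(C)\ge\frac{\theta}{\kappa}\Big(\frac{\alpha^2}{2}\Big)^\Delta Q(C)\max_{x\in C}|\ell_i(x)-\ell_l(x)| .
\end{align*}
\end{lemma}

We regard the estimates, and hence the partitions, as fixed. We show that $U_i(t)\ge0.8\gamma\theta$ for all $t$ whenever $N_G(i)\not\subseteq S$, and that $U_i(t)\le0.7\gamma\theta$ for some pair $(i,t)$. Together these prove the proposition. In both steps we use $2^{h+1}\eta\le0.2\gamma\theta$, which follows from \eqref{eq:acc}.

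\emph{Step 1: a missing neighbor makes $U_i(t)$ large.} Let $i\in A$ and $v\in N_G(i)\setminus S$; possibly $v=j$. Then $v\notin A$, and $v$ is free in every member of every $\mathcal P_t$. Put
\begin{align*}
E:=\{x:|\ell_i(x^v)-\ell_i(x)|\ge\lambda\}.
\end{align*}
This set is nonempty by (A1). Flipping $x_i$ only negates $\ell_i$, so membership in $E$ depends only on the coordinates in $N_G(i)$. Lemma~\ref{lem:Q} gives $Q(E)\ge\alpha^\Delta$.

Let $C\in\mathcal P_t$ contain a point $x\in E$. The vertex $v$ has at most $\Delta-1$ neighbors other than $i$. Hence, among the $\Delta$ vertices $l\in A\setminus\{i\}$ with the smallest $\hat\rho_{il}(C)$, one is not adjacent to $v$ in $G$. For this $l$ we have $\ell_l(x^v)=\ell_l(x)$. Both $x$ and $x^v$ lie in $C$, so $\max_C|\ell_i-\ell_l|\ge\lambda/2$. By Lemma~\ref{lem:sep},
\begin{align*}
u_i(C)\ge\hat\rho_{il}(C)\ge\frac{\theta\lambda}{2\kappa}\Big(\frac{\alpha^2}{2}\Big)^\Delta Q(C)-2\eta .
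\end{align*}
The members of $\mathcal P_t$ that meet $E$ have total $Q$-mass at least $\alpha^\Delta$, and the others contribute nonnegative terms. Therefore $U_i(t)\ge\gamma\theta-2^{h+1}\eta\ge0.8\gamma\theta$.

\emph{Step 2: some $U_i(t)$ is small.} Let $\mathcal F_t$ be the $\sigma$-field generated by $\mathcal P_t$ and $x_j$, and let $Z_i^{(t)}:=\E_Q[Z_i\mid\mathcal F_t]$. For each $i\in A$ this is a martingale bounded by $\kappa\mu$. Its increments are orthogonal, so
\begin{align*}
\sum_{t=0}^{T-1}\sum_{i\in A}\E_Q\big[(Z_i^{(t+1)}-Z_i^{(t)})^2\big]\le p\kappa^2\mu^2 .
\end{align*}
Hence for some $t<T$ the function $Y:=\max_{i\in A}|Z_i^{(t+1)}-Z_i^{(t)}|$ satisfies
\begin{align}
\E_Q[Y]\le\kappa\mu\sqrt{p/T}=\kappa\mu/b.\label{eq:Y}
\end{align}
Fix this $t$, and let $C\in\mathcal P_t$. On $C$ the function $Z_i^{(t)}$ depends only on $x_j$. Its two values form a point $z_i\in[-\kappa\mu,\kappa\mu]^2$. For $J=J_{il}(C)$, the function $\one_C\chi_J$ is $\mathcal F_{t+1}$-measurable by construction. We may therefore replace $Z_i$ and $Z_l$ in \eqref{eq:wZ} by $Z_i^{(t+1)}$ and $Z_l^{(t+1)}$, which gives
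\begin{align}
\hat\rho_{il}(C)\le\theta Q(C)\|z_i-z_l\|_\infty+2\theta\,\E_Q[Y\one_C]+2\eta.\label{eq:rhoup}
\end{align}

Divide $[-\kappa\mu,\kappa\mu]^2$ into $b^2$ squares of side $2\kappa\mu/b$. For all but at most $\Delta b^2=p/b$ indices $i\in A$, the point $z_i$ shares its square with $z_l$ for at least $\Delta$ other indices $l$. For these $i$, the $\Delta$-th smallest of the distances $\|z_i-z_l\|_\infty$ is at most $2\kappa\mu/b$. For the remaining $i$ it is at most $2\kappa\mu$. Its average over $i\in A$ is thus at most $4\kappa\mu/b$, and \eqref{eq:rhoup} yields
\begin{align*}
\frac1p\sum_{i\in A}u_i(C)\le\frac{4\kappa\mu}{b}\theta Q(C)+2\theta\,\E_Q[Y\one_C]+2\eta .
\end{align*}
Summing over $C\in\mathcal P_t$ and using \eqref{eq:Y}, we obtain
\begin{align*}
\min_{i\in A}U_i(t)\le\frac{6\kappa\mu}{b}\theta+2^{h+1}\eta\le0.7\gamma\theta .
\end{align*}

\subsection{Proof of Proposition~\ref{prop:wit}}\label{pf:wit}
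1) Write $\ell=\ell(X,C)$. By \eqref{eq:w}, $w(X,C)=a(X,C)\ell$ with
\begin{align}
a(X,C):=\frac1K\sum_{x\in C}\nu(x)\int_0^1g'(f(x)+t\ell)\,dt.\label{eq:a}
\end{align}
The point $f(x)+t\ell$ lies between $f(x)$ and $f(x^X)$, and $|\ell|\le(k+1)\mu$. By (A2), the integrand is within a factor $\kappa^{k+1}$ of $g'(f(x))$. Hence $a(X,C)$ is within that factor of $\theta Q(C)$. Since $C$ fixes at most $p(k+1)$ coordinates, Lemma~\ref{lem:Q} gives $\alpha^{p(k+1)}\le Q(C)\le1$.

2) Suppose that $j\in N_H[X]\setminus X$ has no neighbor in $X$ in the graph $G$. No term of $f$ that meets $X$ contains $j$, so $\ell(X,C)=\ell(X,C^j)=:\ell$ for every context $C$. We have $\nu(x)\le\nu(x^j)/\delta$ and $g'(f(x)+t\ell)\le\kappa g'(f(x^j)+t\ell)$. Thus \eqref{eq:a} gives $a(X,C)\le\alpha^{-1}a(X,C^j)$. Whatever the sign of $\ell$, it follows that
\begin{align*}
w(X,C)\le\alpha^{-1}\max\{w(X,C^j),0\}.
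\end{align*}
Since the estimates are $\eta$-accurate, \eqref{eq:test} fails for every $C$.

3) Since $z'-z\ge\lambda$, either $z'\ge\lambda/2$ or $z\le-\lambda/2$. Take $C_*=C^j$ in the first case and $C_*=C^X$ in the second. In both cases $\ell(X,C_*)\ge\lambda/2$ and $\ell(X,C_*^j)\le\zeta$. By part 1), the left side of \eqref{eq:test} at $C_*$ exceeds the right side by at least
\begin{align*}
\frac{\lambda\theta}{2\Gamma}-2\eta-\frac{\Gamma\zeta\theta+2\eta}{\alpha}\ge\frac{\lambda\theta}{2\Gamma}-\frac{3\Gamma\zeta\theta}{\alpha}=\frac{\lambda\theta}{8\Gamma}>0,
\end{align*}
where we used $2\eta\le2\xi\theta\le\zeta\theta$.

\subsection{Proof of Proposition~\ref{prop:ref}}\label{pf:ref}
The gain of every move lies in $[-\mu,\mu]$. Since $I\neq\emptyset$, some move has a gain of absolute value at least $\lambda/2$. Part 1) of Proposition~\ref{prop:wit} and the bound $\eta\le\xi\theta\le\lambda\theta/(8\Gamma)$ give
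\begin{align*}
\frac{\lambda\theta}{4\Gamma}\le\hat w_{\max}\le2\Gamma\mu\theta,\qquad\text{and hence}\qquad \eta\le\Gamma\xi\theta\le\frac{\omega\hat w_{\max}}2 .
\end{align*}
Consider two moves at vertices whose closed neighborhoods in $H$ are disjoint. Applying part 1) of Proposition~\ref{prop:wit} to the influence that defines a tie, we get two facts.
\begin{itemize}
\item[(a)] If the gains differ by at most $\xi$, then the estimated influence has absolute value at most $\Gamma\xi\theta+\eta\le\omega\hat w_{\max}$. The moves are therefore tied.
\item[(b)] If the moves are tied, then the true influence has absolute value at most $2\omega\hat w_{\max}\le4\omega\Gamma\mu\theta$. The gains therefore differ by at most $4\omega\Gamma^2\mu=\zeta/(2k)$.
\end{itemize}

For each vertex added to $B$, record one move that caused it to be added. Divide $[-\mu,\mu]$ into $\lceil2\mu/\xi\rceil$ intervals of length at most $\xi$. Suppose that the gains of $L+p^2$ recorded moves lie in one interval. A closed neighborhood in $H$ meets the closed neighborhoods of at most $p^2$ vertices. By (a), any later move with gain in that interval is tied with at least $L$ of the recorded moves, so it is not recorded. Hence $|B|\le(L+p^2)\lceil2\mu/\xi\rceil$, and the construction does not stop early.

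Every vertex outside $B$ was thus visited and not added. Each of its moves is tied with moves at $L$ distinct vertices of $B$, and (b) gives the claim.

\subsection{Proof of Proposition~\ref{prop:counter}}\label{pf:counter}
We use the following elementary fact.

\begin{lemma}\label{lem:ruler}
For $t=1,\ldots,k$, let $q_t,q_t'\in[-\mu,\mu]$ satisfy $\lambda\le q_t'-q_t\le\tau'$. For every $z\in[-\mu,\mu]$, one can choose $o_t\in\{\pm q_t,\pm q_t'\}$ so that $|z+\sum_{t=1}^ko_t|\le\tau'/2$.
\end{lemma}

Call a list of vertices \emph{separated} if it avoids $F$ and its members have pairwise disjoint closed neighborhoods in $G$. At most $\Delta^2+1$ vertices lie within distance two of a given vertex in $G$. A separated list of at most $k$ vertices therefore rules out at most $k(\Delta^2+1)+\Delta=L-1$ vertices. Consequently,
\begin{align}
\text{any set of $L$ vertices contains one that extends such a list.}\label{eq:extend}
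\end{align}

Let $\tau:=\tau_{\{i,j\}}$. The edges of strength at most $\tau+\zeta$ have at least $2M/\Delta\ge18\Delta^2\mu/\lambda$ distinct endpoints. Since $2\le k\le6\mu/\lambda$, we have $L\le3k\Delta^2\le18\Delta^2\mu/\lambda$. By \eqref{eq:extend}, we can choose endpoints $i_1,\ldots,i_k$ of such edges so that the list $i,i_1,\ldots,i_k$ is separated.

By the definition of strength, there is a move $C_0$ at $i$ such that $C_0$ has some gain $q$ and $C_0^j$ has gain $q+\tau$. In the same way, each $i_t$ has two moves with gains $q_t,q_t'$ satisfying $\lambda\le q_t'-q_t\le\tau+\zeta$. Flipping $x_{i_t}$ in these moves gives the gains $-q_t$ and $-q_t'$. By Lemma~\ref{lem:ruler}, there are moves $C_t$ at $i_t$ with
\begin{align*}
\Big|q+\frac\tau2+\sum_{t=1}^k\ell(i_t,C_t)\Big|\le\frac{\tau+\zeta}2 .
\end{align*}

We next bring these moves into $B$, taking $t=1,\ldots,k$ in turn. If $i_t\notin B$, Proposition~\ref{prop:ref} offers moves at $L$ vertices of $B$ whose gains are within $\zeta/(2k)$ of $\ell(i_t,C_t)$. By \eqref{eq:extend}, applied to the other $k$ vertices of the list, we can replace $(i_t,C_t)$ by one of them and keep the list separated. After these replacements, $i_1,\ldots,i_k\in B$, and $z:=q+\sum_t\ell(i_t,C_t)$ satisfies $|z+\tau/2|\le\tau/2+\zeta$. That is,
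\begin{align}
z\le\zeta\qquad\text{and}\qquad z+\tau\ge-\zeta.\label{eq:straddle}
\end{align}

Let $X:=\{i,i_1,\ldots,i_k\}$. Since the list is separated, some context $C$ of $X$ agrees with $C_0$ on $N_G[i]$ and with $C_t$ on $N_G[i_t]$ for every $t$. The gain of a move depends only on the closed neighborhood in $G$. No two vertices of $X$ are adjacent in $G$, so their gains add, and $\ell(X,C)=z$. The vertex $j$ lies in $N_G(i)$, and hence in none of the sets $N_G[i_t]$. Thus $j\in N_H[X]\setminus X$ and $\ell(X,C^j)=z+\tau$. By \eqref{eq:straddle} and part 3) of Proposition~\ref{prop:wit}, $X$ is a witness for $j$.

\subsection{Proof of Proposition~\ref{prop:theta}}\label{pf:theta}
Put $|\nabla\phi|^2(x):=\frac14\sum_i(\phi(x^i)-\phi(x))^2$. We use two known inequalities for the uniform distribution on the cube. The first is the $L^1$ Poincar\'e inequality \cite{blp}: there is an absolute constant $c'$ such that
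\begin{align}
\E|\phi-\E\phi|\le c'\,\E|\nabla\phi|\label{eq:L1}
\end{align}
for every real function $\phi$. The second is Bobkov's inequality \cite{bobkov}, applied to the indicator of a set $E$:
\begin{align}
\mathcal I(\nu(E))\le\E|\nabla\one_E|,\qquad \mathcal I:=\Phi'\circ\Phi^{-1},\label{eq:bobkov}
\end{align}
where $\Phi$ is the standard normal distribution function. Since $\mathcal I(u)\sim u\sqrt{2\log(1/u)}$ as $u\to0$, there is an absolute $c''>0$ with $\mathcal I(u)\ge c''u\sqrt{\log(1/u)}$ on $(0,3/4]$.

1) Take $\phi=g(f)/K$. Then $\E|\phi-\E\phi|=\|P-\nu\|_1$, and (A2) gives $|\nabla\phi|\le\frac12\sqrt s\,\kappa\mu\,g'(f)/K$. By \eqref{eq:L1}, $\|P-\nu\|_1\le\frac12c'\kappa\mu\sqrt s\,\theta$.

2) Here $K\theta=\E_\nu[\sigma(f)(1-\sigma(f))]$. Let $E:=\{f>0\}$. If $\nu(E)\le K/2$, then
\begin{align*}
K\theta\ge\tfrac12\E_\nu[\sigma(f)\one_{E^c}]\ge\tfrac12(K-\nu(E))\ge K/4 .
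\end{align*}
If $\nu(E)\ge3K/2$, then
\begin{align*}
K\theta\ge\tfrac12\E_\nu[(1-\sigma(f))\one_E]\ge\tfrac12(\nu(E)-K)\ge K/4 .
\end{align*}
In the remaining case $K/2<\nu(E)<3K/2\le3/4$. If a single flip moves $x$ into or out of $E$, then $|f(x)|\le\mu$. Hence $|\nabla\one_E|\le\frac12\sqrt s\,\one\{|f|\le\mu\}$, and \eqref{eq:bobkov} gives
\begin{align*}
K\theta\ge\sigma'(\mu)\,\nu(|f|\le\mu)\ge\frac{2\sigma'(\mu)}{\sqrt s}\,\mathcal I(\nu(E))\ge c''\sigma'(\mu)K\sqrt{\frac{\log(2/(3K))}{s}} .
\end{align*}
Finally, $\log(2/(3K))\ge\frac25\log(1/K)$ for $K\le1/2$.

3) The first two cases above do not use uniformity. In the remaining case, the assumed variance bound gives $K/8\le\mathrm{Var}_\nu(\one_E)\le\Lambda s\,\nu(|f|\le\mu)$. Therefore $\theta\ge\sigma'(\mu)/(8\Lambda s)$.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{pf:lower}
The products $x_ix_j$ along a matching are independent uniform signs. The prevalence is thus the same for all matchings with $m$ edges. It increases continuously from $0$ to $1$ with $\beta_\emptyset$, so the required intercept exists.

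Let $\mathsf{I}$ be uniform over these matchings. Their number is
\begin{align*}
\frac{d!}{(d-2m)!\,2^m m!}\ge\frac{(d/e)^{2m}}{d^m}=\Big(\frac d{e^2}\Big)^m .
\end{align*}
A set of at least $3m/4$ edges is contained in at most $d^{m/2}$ of them. The estimator therefore yields a list of at most $d^{m/2}$ matchings that contains $\mathsf{I}$ with probability at least $1/2$. As in Fano's inequality \cite{ct}, we condition on whether the list contains $\mathsf{I}$. This shows that the mutual information between $\mathsf{I}$ and the data is at least
\begin{align*}
\frac12\log\frac{(d/e^2)^m}{d^{m/2}}-\log2=\frac m4\log d-m-\log2\ge\frac m8\log d .
\end{align*}

The density of a case with respect to $\nu$ is at most $1/K$. It is also a nonnegative function of $m$ independent uniform signs with mean one, so it is at most $2^m$. The density of a control is at most $1/(1-K)\le2$. For every matching, each sample thus has relative entropy at most $\min\{\log(1/K),m\log2\}$ with respect to $\nu$. The mutual information is at most the average relative entropy of the data with respect to $\nu^{\otimes n}$. Hence
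\begin{align*}
n\min\{\log(1/K),m\log2\}\ge\frac m8\log d,
\end{align*}
which implies the claim.

\section{Proofs of the Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:Q}}
By (A1) and (A2), $g'(f(x^i))\le\kappa g'(f(x))$. Together with (A3), this gives
\begin{align*}
\frac{Q(x)}{Q(x)+Q(x^i)}\ge\frac{\nu(x)}{\nu(x)+\kappa\nu(x^i)}\ge\frac\delta\kappa=\alpha .
\end{align*}
So under $Q$ each coordinate takes each value with probability at least $\alpha$ given all the others. By averaging, the same holds given any subset of the others. Fixing the coordinates one at a time proves the lemma.

\subsection{Proof of Lemma~\ref{lem:sep}}
Let $\ell$ be the restriction of $\ell_i-\ell_l$ to $C$, and let $\|\ell\|:=\max_C|\ell|$. We may assume $\|\ell\|>0$. Since $C$ fixes $i$ and $l$, the function $\ell$ is a polynomial of degree at most $r-1$ in at most $2\Delta$ free coordinates. Write $\ell=\sum_Jc_J\chi_J$. There are at most $4^\Delta$ terms, so Parseval's identity and the Cauchy--Schwarz inequality give $\sum_J|c_J|\le2^\Delta\|\ell\|$.

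For $x\in C$, both $f(x^i)$ and $f(x^l)$ are within $\mu$ of $f(x)$, and their difference is $\ell(x)$. By the mean value theorem and (A2), $(Z_i-Z_l)\ell\ge\ell^2/\kappa$ on $C$. Using \eqref{eq:wZ}, we obtain
\begin{align*}
2^\Delta\|\ell\|\,\rho_{il}(C)\ge\sum_Jc_J\big[w(i,C,J)-w(l,C,J)\big]=\theta\,\E_Q[(Z_i-Z_l)\ell\one_C]\ge\frac\theta\kappa\E_Q[\ell^2\one_C].
\end{align*}
The value $\|\ell\|$ is attained by $|\ell|$ on a subcube of $C$ that fixes at most $2\Delta$ further coordinates. By Lemma~\ref{lem:Q}, $\E_Q[\ell^2\one_C]\ge\alpha^{2\Delta}Q(C)\|\ell\|^2$. Dividing by $2^\Delta\|\ell\|$ gives the claim.

\subsection{Proof of Lemma~\ref{lem:ruler}}
The midpoints $(q_t+q_t')/2$ lie in $[-\mu,\mu]$. Choose signs $\varepsilon_t$ one at a time, always opposing the current partial sum, so that $|\sum_t\varepsilon_t(q_t+q_t')/2|\le\mu$. If every $o_t$ is the smaller of $\varepsilon_tq_t$ and $\varepsilon_tq_t'$, then $\sum_to_t\le\mu-k\lambda/2\le-\mu$. If every $o_t$ is the larger, then $\sum_to_t\ge\mu$. Switching the terms one at a time takes the sum across $[-\mu,\mu]$ in steps of at most $\tau'$. One of these sums is within $\tau'/2$ of $-z$.

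\end{document}
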